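# Sharp Potential-Independent Gain Conditions for Composite Adaptive Finite-Time Control of Multi-Joint Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite adaptive finite-time regulator of Cruz-Zavala, Moreno and Loría is globally stable when a certain combination $\varepsilon$ of its gains is small, under conditions that do not involve the uncertain potential energy. We determine how far conditions of this kind can be relaxed. For fully actuated systems with at least two degrees of freedom, we characterize, up to its boundary, the set of gains that give global regulation for every smooth, bounded, linearly parameterized potential with bounded Lipschitz gradient, at every level of excitation. A suitable proportional gain exists if and only if $\varepsilon\le\varepsilon^*$, where $\varepsilon^*$ is explicit in the inertia matrix, the set-point and the linear damping. For each $\varepsilon>\varepsilon^*$ and each choice of the other gains, we construct a two-parameter potential that traps an open set of solutions away from the set-point, whatever the excitation. Without excitation, their parameter error grows like $\sqrt t$. We also find the smallest usable proportional gain, including its leading constant, as $\varepsilon\to0$.

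## 1 Introduction

Tomei's adaptive PD controller [2] regulates a manipulator with unknown gravity parameters. Its update law is driven by the velocity plus a small multiple $\varepsilon$ of a bounded function of the position error; see also [3]. The bound imposed on $\varepsilon$ involves the inertia and the PD gains, but not the potential energy. One tuning therefore serves for every load model.

Dynamic Regressor Extension and Mixing (DREM) [4] provides estimators that converge under weak excitation, even in finite time [5]. Cruz-Zavala, Moreno and Loría [1] combine such an estimator with an update law of Tomei's type and a fractional-power PD feedback. For Euler–Lagrange (EL) systems, they obtain uniform global stability and asymptotic regulation without excitation, and finite-time (FT) convergence with it. Their gain conditions are again independent of the potential, and they are only shown to be sufficient. Later composite designs [6] address trajectory tracking.

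Necessary conditions are known in neighboring problems. Converse passivity theorems [7, 8, 9] show that a system that is not passive can be destabilized by a suitable passive environment. They do not apply here, because the environment is a prescribed estimator whose regressor must be a gradient that depends on position only. For PID control, exact gain regions over classes of second-order plants appear in [10, 11]. In [12], a manipulator is constructed that no scalar-gain PID controller regulates globally. The inertia matrix is part of that construction, whereas here it is given in advance.

In this paper we find the limits of potential-independent tuning for the controller of [1]. For at least two degrees of freedom, the admissible gains are described, up to the boundary, by an inequality along closed paths. This yields the exact upper limit $\varepsilon^*$ for $\varepsilon$ and an asymptotically exact lower limit for the proportional gain. The main construction shows that, beyond $\varepsilon^*$, regulation can fail under any excitation, although the set-point remains locally stable. To our knowledge, no exact margin of this kind was available for this controller. The negative results concern the worst potential for given gains; a particular potential may tolerate more.

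Section 2 states the problem, and Section 3 introduces the gain condition. Section 4 contains the stability result and the two counterexamples. Examples and conclusions follow in Sections 5 and 6. The longer computations are in Appendix A, and two auxiliary lemmata are in Appendix B.

**Notation.** We write $\lceil z\rfloor^p:=|z|^p\operatorname{sign}(z)$ for scalars. This map and $\tanh$ act componentwise on vectors, and $|\cdot|$ is the Euclidean norm. The entries of a diagonal matrix $P$ are $P_i$. The letters $c,c'$ denote positive constants that may change from line to line.

## 2 Model and problem statement

Consider the $n$-DOF system

$$M(q)\ddot q+C(q,\dot q)\dot q+\Psi(q)\theta=\tau,\qquad \Psi:=[\nabla\mathcal U_1\ \cdots\ \nabla\mathcal U_\jmath],\tag{1}$$

whose potential energy is $\sum_k\theta_k\mathcal U_k$, with $\theta\in\mathbb R^\jmath$ unknown.

**Assumption 1.** The inertia matrix is smooth, and $\mu_mI\le M(q)\le\mu_MI$ with $\mu_m>0$. The matrix $C$ is formed from the Christoffel symbols, and $\|C(q,v)\|\le L_c|v|$. The functions $\mathcal U_k$ are smooth and bounded, with bounded Lipschitz gradients.

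We call such a family $(\mathcal U_1,\dots,\mathcal U_\jmath)$ a *potential model*. The definition of $C$ gives

$$\dot M=C+C^\top,\qquad C(q,v)^\top v=\tfrac12\nabla_q\big(v^\top M(q)v\big).\tag{2}$$

Fix a set-point $q_d$ and exponents $a\in(0,1)$ and $b:=2a/(1+a)\in(a,1)$. Put $e:=q-q_d$, $v:=\dot q$ and $X(q):=\tanh(e)$. The controller of [1] is

$$\tau=-P\lceil e\rfloor^a-D\lceil v\rfloor^b-D_Lv+\Psi(q)\hat\theta,\tag{3}$$

$$\dot{\hat\theta}=-\Gamma\Psi^\top\big[\gamma_1d_1X+(\gamma_1+\gamma_2)v\big]-(\gamma_1+\gamma_2)\Gamma\Upsilon\frac{\lceil\Delta\rfloor^d}{1+|\Delta|^{b+d}}\lceil\Delta\hat\theta-Y_U\rfloor^b.\tag{4}$$

The gain matrices are diagonal and positive definite, and the scalar parameters are positive. The signals $\Delta$ and $Y_U=\Delta\theta$ come from a least-squares or a Kreisselmeier regressor extension. Define

$$\varepsilon:=\frac{\gamma_1d_1}{\gamma_1+\gamma_2},\qquad K:=(\gamma_1+\gamma_2)\Gamma,\qquad \zeta:=\frac{|\Delta|^{b+d}}{1+|\Delta|^{b+d}},\qquad\tilde\theta:=\hat\theta-\theta .$$

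The closed loop, with state $x:=(e,v,\tilde\theta)$, is

$$\begin{aligned}
M\dot v+Cv&=-P\lceil e\rfloor^a-D\lceil v\rfloor^b-D_Lv+\Psi\tilde\theta,\\
\dot{\tilde\theta}&=-K\big[\Psi^\top(v+\varepsilon X)+\zeta(t)\Upsilon\lceil\tilde\theta\rfloor^b\big].
\end{aligned}\tag{5}$$

As in [1], we treat the *excitation* $\zeta$ as a function of time. It may be any continuous function with values in $[0,1]$, which covers the signals produced by either extension. We do not assume that solutions are unique.

Given $M$, $q_d$ and $a$, we call the gains $(P,D,D_L,\varepsilon)$ *admissible* if, for every potential model and all $K$, $\Upsilon$ and $\zeta$, every maximal solution of (5) exists for all $t\ge0$ and satisfies $e(t)\to0$. The problem is to find the admissible gains.

**Remark 1.** Let $d_{Lm}:=\min_iD_{Li}$. The sufficient conditions in [1, Eqs. (32), (38)] require
$$\varepsilon<\frac{d_{Lm}\mu_m}{\mu_M^2},\qquad \varepsilon\le\frac{d_{Lm}}{2(\mu_M+\sqrt nL_c)},$$
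together with a third bound on $\varepsilon$, proportional to $(\min_iP_i)^{1/b}$.

## 3 A gain condition along closed paths

Let $\Sigma:=\operatorname{diag}(\operatorname{sech}^2e_i)$ and define

$$L(q):=\tfrac12\Big[\Sigma M+M\Sigma+\sum_iX_i\frac{\partial M}{\partial q_i}\Big],\tag{6}$$

$$\varepsilon^*:=\max\{\varepsilon\ge0:\ \varepsilon L(q)\le D_L\ \text{ for all }q\}.\tag{7}$$

The matrix $2L$ is the Lie derivative of the kinetic metric along $X$. By (2), we have $v^\top Lv=v^\top\Sigma Mv+X^\top C^\top v$. Hence $\|L\|\le\ell:=\mu_M+\sqrt nL_c$. Since also $L(q_d)=M(q_d)$, we get $d_{Lm}/\ell\le\varepsilon^*<\infty$.

Next, set

$$\sigma_P(q,v):=v^\top(D_L-\varepsilon L)v+(v+\varepsilon X)^\top D\lceil v\rfloor^b+\varepsilon X^\top P\lceil e\rfloor^a,\tag{8}$$

$$S(q,v):=\tfrac12v^\top Mv+\varepsilon X^\top Mv+\sum_i\Big(\frac{P_i|e_i|^{1+a}}{1+a}+\varepsilon D_{Li}\ln\cosh e_i\Big).$$

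For any $C^2$ motion $q(t)$, let

$$z:=M\dot v+Cv+P\lceil e\rfloor^a+D\lceil v\rfloor^b+D_Lv\tag{9}$$

be the force that produces it against the PD feedback. Since $\frac{d}{dt}(X^\top Mv)=v^\top Lv+X^\top(M\dot v+Cv)$, we have

$$\dot S=(v+\varepsilon X)^\top z-\sigma_P.\tag{10}$$

Up to a constant factor, $V:=S+\frac12\tilde\theta^\top K^{-1}\tilde\theta$ is the function $V_1$ of [1]. Along (5), it satisfies

$$\dot V=-\sigma_P(q,v)-\zeta\,\tilde\theta^\top\Upsilon\lceil\tilde\theta\rfloor^b.\tag{11}$$

A *loop* is a closed piecewise $C^1$ path $q:[0,T]\to\mathbb R^n$, and its *action* is $\oint\sigma_P(q,\dot q)\,dt$. For fixed $D$, $D_L$ and $\varepsilon$, define

$$\mathcal P:=\{P\text{ diagonal}:\ \text{every loop has nonnegative action}\}.$$

By (10), this is a cyclo-passivity condition [13] on the map $z\mapsto v+\varepsilon X$. The set $\mathcal P$ is closed and convex, and it is preserved by increasing $P$. Thus $P\in\operatorname{int}\mathcal P$ exactly when $P>P^\circ$ for some $P^\circ\in\mathcal P$.

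To locate $\mathcal P$, let $h(u):=(1+u)\lceil u\rfloor^b$, and let $-\kappa$ be the value at $0$ of its convex envelope. We have $\kappa>0$, because $h(u)/|u|\to-\infty$ as $u\to0^-$. Since $h$ grows superlinearly, there are a slope $\mu$ and points $u_-<0<u_+$ such that

$$h(u)\ge\mu u-\kappa\quad\text{for all }u,\qquad\text{with equality at }u_\pm.\tag{12}$$

Put $c_*:=\kappa\max_{s>0}(\tanh s)^b/s^a$. This constant depends only on $a$, and $c_*\le-\min h=b^b/(1+b)^{1+b}$.

**Proposition 1 (Location of $\mathcal P$).** *Let Assumption 1 hold. If $\varepsilon\le\varepsilon^*$, then $c_*\varepsilon^bD\in\mathcal P$. If $\varepsilon>\varepsilon^*$, then $\mathcal P$ is empty. On $\mathcal P$, the entries $P_i$ are bounded below by a positive constant and satisfy*

$$P_i\ge c_*\varepsilon^bD_i-|u_-|u_+\,\varepsilon(D_{Li}+\varepsilon\ell).\tag{13}$$

*Proof.* Let $\varepsilon\le\varepsilon^*$, so that the first term of (8) is nonnegative. Substituting $u=v_i/(\varepsilon X_i)$ in (12) gives

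$$(v_i+\varepsilon X_i)\lceil v_i\rfloor^b\ge\mu\lceil\varepsilon X_i\rfloor^bv_i-\kappa|\varepsilon X_i|^{1+b}.$$

This inequality also holds when $X_i=0$. The first term on the right is a time derivative, so it integrates to zero on a loop. Moreover, $\kappa|\varepsilon X_i|^{1+b}\le c_*\varepsilon^{1+b}|X_i||e_i|^a$. Hence $c_*\varepsilon^bD\in\mathcal P$.

Now let $P\in\mathcal P$. Fix $q,w\in\mathbb R^n$ and $t_-<0<t_+$. Consider the loop that leaves $q$ with velocity $t_+w$ and returns along the same segment with velocity $t_-w$. Shrinking the segment gives

$$|t_-|\,\sigma_P(q,t_+w)+t_+\,\sigma_P(q,t_-w)\ge0.\tag{14}$$

Taking $t_+=-t_-\to\infty$ yields $w^\top(D_L-\varepsilon L(q))w\ge0$. Therefore $\varepsilon\le\varepsilon^*$.

Next, take $e$ and $w$ along the $i$th axis, with $e_i=s>0$ and $w_i=m:=\varepsilon\tanh s$. Then (14) implies

$$P_is^a\ge-D_im^b\,\frac{|t_-|h(t_+)+t_+h(t_-)}{t_++|t_-|}-m\,|t_-|t_+(D_{Li}+\varepsilon\ell).\tag{15}$$

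Choose $t_\pm=u_\pm$, and let $s$ be the maximizer in the definition of $c_*$. The fraction then equals $-\kappa$, and (13) follows from $\tanh s\le s^a$.

Finally, take $s=t_+=1$ and let $t_-\to0^-$. The right side of (15) is $D_im^b|t_-|^b+O(|t_-|)$, which is positive for small $|t_-|$. ∎

## 4 Stability analysis

We first show that the conclusions of [1] hold throughout the interior of $\mathcal P$. In this region, $V$ need not decrease along solutions.

**Proposition 2 (Stability inside $\mathcal P$).** *Let Assumption 1 hold and let $P\in\operatorname{int}\mathcal P$. For every potential model and all $K$ and $\Upsilon$:*

1. *The origin of (5) is uniformly globally stable, with bounds independent of $\zeta$.*
2. *For every $\zeta$, the signals $e$, $v$ and $\Psi(q)\tilde\theta$ converge to zero.*
3. *For each $R>0$ there is $Z_R$, independent of $\zeta$, such that $|x(0)|\le R$ and $\int_0^t\zeta\ge Z_R$ imply $x(t)=0$.*

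*Proof.* The local behavior needs no gain condition. The following statement, proved in Appendix A.1, is a local version of the Lyapunov construction in [1].

**Claim 1.** *For arbitrary positive gains, there is a $C^1$ function $W$, positive definite near the origin, such that $\dot W\le-c\,\zeta\,W^{(2+b)/3}$ there.*

Choose $P^\circ\in\mathcal P$ with $P^\circ<P$, and consider a solution on $[0,t]$ with $|x(0)|\le R$. As is usual for cyclo-dissipative systems [13], we close its path. We go straight from $q(t)$ to $q_d$ at speed $1+|e(t)|^{a/2}$, and then straight to $q(0)$ at unit speed.

Since $\sigma_{P^\circ}\le c'(1+|v|^2+|e|^a)$, the added segments contribute at most $c'|e(t)|(1+|e(t)|^{a/2})+c_R$ to the action. Here $c_R$ denotes constants that may depend on $R$, but not on $t$ or $\zeta$. The total action for $P^\circ$ is nonnegative, so integrating (11) gives

$$V(t)+\int_0^t\Big[\varepsilon X^\top(P-P^\circ)\lceil e\rfloor^a+\zeta\,\tilde\theta^\top\Upsilon\lceil\tilde\theta\rfloor^b\Big]\le c_R+c'|e(t)|\big(1+|e(t)|^{a/2}\big).\tag{16}$$

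As $X$ is bounded, $V\ge c(|e|^{1+a}+|v|^2+|\tilde\theta|^2)-c'$. Hence (16) gives $|x(t)|\le c_R$. Together with Claim 1, this proves item 1.

Boundedness and (16) give $\int_0^\infty(|e|^2+\zeta|\tilde\theta|^2)\le c_R$. Since $\dot v$ is bounded,

$$\frac d{dt}\big(|v|^2e^\top v\big)\ge\tfrac12|v|^4-c_R|e|^2,$$

so $\int_0^\infty|v|^4\le c_R$. Barbalat's lemma yields $e,v\to0$. The function $\dot v$ is uniformly continuous, so $\dot v\to0$ as well. Then (5) gives $\Psi\tilde\theta\to0$, which proves item 2.

The same estimates give $\int_0^\infty\zeta|x|^4\le c_R$. Thus the solution enters the ball $|x|<\delta$ before $\int\zeta$ exceeds $c_R\delta^{-4}+1$. Fix $\delta$ so small that solutions from this ball stay in the neighborhood of Claim 1. From then on, $W^{(1-b)/3}$ decreases at a rate of at least $c\zeta$ until it vanishes. This proves item 3. ∎

In particular, if $\zeta(t)\ge\zeta_0>0$ for $t\ge T_0$, the settling time is at most $T_0+Z_R/\zeta_0$.

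**Proposition 3 (Periodic motions outside $\mathcal P$).** *Let Assumption 1 hold, $n\ge2$, $P>0$ and $P\notin\mathcal P$. For any $2\times2$ gain $K$, there is a compactly supported potential model $(\mathcal U_1,\mathcal U_2)$ for which (5), with $\zeta\equiv0$, has a periodic solution with nonconstant $q$.*

*Proof.* We choose the motion first and then fit the potential to it. The next statement is proved in Appendix A.2.

**Claim 2.** *There is a smooth embedded loop of zero action, with $v\ne0$ everywhere, along which $\lceil e\rfloor^a$ and $\lceil v\rfloor^b$ are smooth.*

Along this loop, define $z$ by (9) and put $y:=v+\varepsilon X$. By (10), $\oint y^\top z\,dt=0$. Hence there is a smooth periodic function $\rho>0$ with $\rho\dot\rho=-y^\top z$.

At a maximum of $\sum_i\ln\cosh e_i$ on the loop, we have $X\ne0$ and $X^\top v=0$. So $v$ and $y$ are linearly independent on some open time interval $I$. Choose a nonzero smooth function $\phi$ with compact support in $I$, and set

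$$\mathbf n:=(\cos\phi,\sin\phi)^\top,\qquad\mathbf n_\perp:=(-\sin\phi,\cos\phi)^\top.$$

The two components of $\mathbf n_\perp/\rho$ are linearly independent functions on $I$. Therefore some smooth scalar function $m$, compactly supported in $I$, satisfies

$$\oint\rho^{-1}\big[(v^\top z)\,\mathbf n+m\,\mathbf n_\perp\big]dt=0.$$

Since $v$ and $y$ are independent on $I$, there is a smooth $w(t)\in\mathbb R^n$, compactly supported in $I$, with $v^\top w=m$ and $y^\top w=-\rho^2\dot\phi$. Define

$$\tilde\theta:=\rho K^{1/2}\mathbf n,\qquad\bar\Psi:=\rho^{-1}\big(z\mathbf n^\top+w\mathbf n_\perp^\top\big)K^{-1/2}.$$

Direct substitution gives

$$\bar\Psi\tilde\theta=z,\qquad\dot{\tilde\theta}=-K\bar\Psi^\top y,\qquad\oint\bar\Psi^\top v\,dt=0.\tag{17}$$

By the last identity and Lemma 2, there is a compactly supported potential model with $\Psi(q(t))=\bar\Psi(t)$. The first two identities are then (5) with $\zeta\equiv0$. ∎

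**Remark 2.** The estimators of [1] can produce $\zeta\equiv0$ along this solution. Add a third function $\mathcal U_3$ supported away from the loop, and start the filtered regressor and output at zero. The corresponding column of the filtered regressor then vanishes. For both extensions, the same column of the matrix whose determinant is $\Delta$ vanishes too.

**Remark 3.** Propositions 1–3 do not use $D_L>0$. If $D_L=0$, then $\varepsilon^*=0$. So, for $n\ge2$, no gains are admissible without the linear damping term.

Proposition 3 leaves open whether excitation can restore regulation. The next statement shows that it cannot when $\varepsilon>\varepsilon^*$, and that the failure then occupies an open set of initial states.

**Proposition 4 (Trapping under any excitation).** *Let Assumption 1 hold, $n\ge2$ and $\varepsilon>\varepsilon^*$. Fix any positive gains $P,D,D_L$ and any $2\times2$ gains $K,\Upsilon$. Let $\mathcal N\subset\mathbb R^n$ be an open set containing a point at which $\varepsilon L(q)\le D_L$ fails. Then there exist a potential model $(\mathcal U_1,\mathcal U_2)$ compactly supported in $\mathcal N$, a compact set $B\subset\mathcal N\setminus\{q_d\}$, and an open set $\mathcal O$ of states, containing a state with $v=0$, such that:*

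1. *For every $\zeta$, every maximal solution of (5) starting in $\mathcal O$ exists for all $t\ge0$ and satisfies $q(t)\in B$.*
2. *If $\zeta\equiv0$, each such solution satisfies $c\sqrt t\le|\tilde\theta(t)|\le c'\sqrt t$ for all large $t$.*

In the construction, the first parameter error confines the system to a short geodesic, in the manner of a strong constraining force [14]. The second sustains a fast vibration along that geodesic. By (11), the vibration increases $V$, and this increase keeps the first parameter error large.

*Proof.* The pairs $(q,u)$ with $q\in\mathcal N$ and $u^\top(\varepsilon L(q)-D_L)u>0$ form a nonempty open set. Since $n\ge2$, we can choose such a pair $(q_0,u)$ for which no component of $q_0-q_d$ vanishes and $u$ is not parallel to $X(q_0)$. Normalize $u^\top M(q_0)u=1$.

Let $(s,w)\in\mathbb R\times\mathbb R^{n-1}$ be the coordinates of Lemma 1. Write $J=[J_s\ J_w]:=\partial q/\partial(s,w)$ and $(X_s,X_w):=J^{-1}X$. Fix a compact coordinate box $B\subset\mathcal N$, centered at $q_0$, on which no $e_i$ vanishes, $X_w\ne0$, and

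$$J_s^\top(\varepsilon L-D_L)J_s\ge k_0,\qquad J_w^\top D_LJ_w\ge m_0I\tag{18}$$

for some $k_0,m_0>0$. Let $\beta(s)$ be the value of $J_s^\top D_LJ_s$ at $(s,0)$, and put $\beta_0:=\beta(0)>0$.

For a small $r>0$, define

$$\varphi(p):=\beta_0\big(\tfrac32p-\tfrac23p^3\big),\qquad F(s):=\Big(\frac{r\varphi(s/r)}{\varepsilon}-X_s(s,0)\Big)\frac{X_w(s,0)}{|X_w(s,0)|^2}.\tag{19}$$

Thus $\varepsilon(X_s+F^\top X_w)=r\varphi(s/r)$ on $w=0$. Fix $\nu>0$ with $(1+\nu)(1+b)<2$. For a large $\lambda$, set $N:=\lambda^{3+\nu}$ and, on $B$,

$$\mathcal U_1:=\frac{N|w|^2}{2\sqrt{K_1}},\qquad\mathcal U_2:=\frac{\lambda\,(s+F(s)^\top w)}{\sqrt{K_2}}.\tag{20}$$

Extend both functions smoothly, with compact support in $\mathcal N$.

Introduce the variables

$$\vartheta:=-\frac{\tilde\theta_1}{\sqrt{K_1}},\qquad\omega:=\sqrt{N\vartheta},\qquad\xi:=-\frac{\tilde\theta_2}{\lambda\sqrt{K_2}}.$$

Define the amplitude $\rho$, the phase $\psi$ and the center $\bar s$ of the vibration by

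$$\xi=r\rho\cos\psi,\qquad\dot s=-r\lambda\rho\sin\psi,\qquad s=r\bar s+\xi,\tag{21}$$

and put $\alpha:=(\rho-1,\bar s)$. For $\delta\in(0,\frac14]$ and $\eta\in(0,1]$, let $\mathcal B$ be the set of states with $q\in B$ and

$$|\alpha|\le2\delta,\qquad|\dot w|+\omega|w|\le2\eta,\qquad\vartheta\ge\lambda^{1+\nu}.\tag{22}$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$ with $\delta,r,\eta$ fixed. They are uniform on $\mathcal B$ and in $\zeta\in[0,1]$. Appendix A.3 establishes the following.

**Claim 3.** *The constants $\delta,r,\eta$ can be chosen so that, for all large $\lambda$, there are $C^1$ functions $\tilde\alpha$, $E$ and $\tilde V$ on $\mathcal B$ with these properties along (5):*

- *(a) $\tilde\alpha=\alpha+o(1)$, and $\frac d{dt}|\tilde\alpha|^2<0$ wherever $|\tilde\alpha|=\delta$;*
- *(b) $E=|\dot w|^2+\omega^2|w|^2+o(1)$, and $\dot E<0$ wherever $E=\eta^2$;*
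- *(c) $\tilde V=\frac12\vartheta^2+O(\lambda^2)$, and $\frac1{10}k_0r^2\lambda^2-O(\zeta\vartheta^{1+b})\le\dot{\tilde V}\le O(\lambda^2)$.*

Define

$$\mathcal O:=\{x\in\operatorname{int}\mathcal B:\ |\tilde\alpha|<\delta,\ E<\eta^2,\ \tilde V>\lambda^{2+2\nu}\}.$$

For large $\lambda$, this open set contains the state at rest with $s=\xi=r$, $w=0$ and $\vartheta=2\lambda^{1+\nu}$. On its closure,

$$|\alpha|\le\delta+o(1),\qquad|\dot w|+\omega|w|\le\sqrt2\,\eta+o(1),\qquad\vartheta^2\ge2\lambda^{2+2\nu}-O(\lambda^2).$$

Hence the closure lies in the interior of $\mathcal B$. At a first exit from $\mathcal O$, one of the three inequalities defining it would therefore become an equality.

Items (a) and (b) exclude the first two equalities. If $\tilde V=\lambda^{2+2\nu}$, then $\vartheta^{1+b}=O(\lambda^{(1+\nu)(1+b)})=o(\lambda^2)$. Item (c) then gives $\dot{\tilde V}>0$, which excludes the third. So $\mathcal O$ is forward invariant for every $\zeta$.

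Now fix $\lambda$. On $\mathcal B$, only $\vartheta$ can be unbounded, and the upper bound in (c) rules out finite escape. This proves item 1. If $\zeta\equiv0$, then $\dot{\tilde V}$ lies between two positive constants, which proves item 2. ∎

**Remark 4.** By Claim 1, the set-point is locally stable in this example, so the failure cannot be detected near it. The true parameters do not enter (5); taking $\theta=-\tilde\theta(0)$ gives a trapped solution that starts from rest with $\hat\theta(0)=0$. For revolute joints, one may take $\mathcal N$ small and extend the potential periodically.

Propositions 1–4 together answer the problem of Section 2.

**Corollary 1 (Admissible gains).** *Let Assumption 1 hold and $n\ge2$.*

1. *The gains are admissible if $P\in\operatorname{int}\mathcal P$, and only if $P\in\mathcal P$.*
2. *If $\varepsilon\le\varepsilon^*$, every $P>c_*\varepsilon^bD$ is admissible. If $\varepsilon>\varepsilon^*$, no $P$ is admissible, even when $\zeta$ is restricted to an arbitrary nonempty class of excitations.*
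3. *For fixed $M$, $q_d$, $a$, $D$ and $D_L$, and $\varepsilon\to0$, admissibility requires $P_i\ge c_*D_i\varepsilon^b\big(1-O(\varepsilon^{1-b})\big)$ for each $i$. Thus the constant $c_*$ in item 2 cannot be lowered.*

## 5 Examples

### 5.1 Case 1: Constant and rapidly varying inertia

Let $D_L=d_LI$. If $M$ is constant, then $\|L\|\le\|M\|$ with equality at $q_d$, so $\varepsilon^*=d_L/\lambda_{\max}(M)$. The first bound in Remark 1 falls short of this by the condition number of $M$.

Now take $q_d=0$ and $M=\operatorname{diag}(2+\sin kq_2,\,1)$ with $k>0$. Then

$$L=\operatorname{diag}\Big((2+\sin kq_2)\operatorname{sech}^2q_1+\tfrac k2\tanh q_2\cos kq_2,\ \operatorname{sech}^2q_2\Big),$$

and therefore

$$\varepsilon^*=\frac{d_L}{2+\sqrt{1+k^2/4}}.$$

The margin tends to zero as $k\to\infty$, although $I\le M\le3I$ for all $k$. Bounds on the eigenvalues of $M$ alone therefore cannot give a potential-independent tuning rule.

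### 5.2 Case 2: The two-link manipulator of [1]

For this arm, $M_{11}=\delta_1+2\delta_2\cos q_2$, where $\delta_1,\delta_2>0$ are inertial parameters. Hence

$$L_{11}=(\delta_1+2\delta_2\cos q_2)\operatorname{sech}^2e_1-\delta_2\tanh e_2\,\sin q_2 .$$

Its supremum is $\delta_1+\sqrt5\,\delta_2$ for every set-point. Admissibility thus requires $D_{L1}\ge\varepsilon(\delta_1+\sqrt5\,\delta_2)$.

The simulations in [1] use $a=1/3$, $b=1/2$, $P=3I$, $D=2I$ and $\varepsilon=1.5$. For these values, the first bound in [1, Eq. (38)] requires $\varepsilon<1.01$, so it does not cover them. Numerical evaluation of our constants gives $\kappa\approx0.108$ and $c_*\approx0.095$, so $P>c_*\varepsilon^bD$ holds up to $\varepsilon\approx249$. Even the elementary bound $c_*<0.39$ covers $\varepsilon=1.5$. By Corollary 1, the simulated gains are admissible if and only if $D_L\ge1.5\,L(q)$ for all $q$.

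## 6 Conclusions

For at least two degrees of freedom, the potential-independent gain conditions of [1] can be relaxed to $P\in\operatorname{int}\mathcal P$, and not beyond $\mathcal P$. The exact limit on $\varepsilon$ is reached when the linear damping no longer dominates the rate at which the field $\varepsilon\tanh(q-q_d)$ stretches the kinetic metric. Beyond this limit, two uncertain parameters suffice to defeat the controller under any excitation.

We have not settled admissibility on the boundary of $\mathcal P$, or necessity for one degree of freedom. The potentials we construct depend on the gains, and those of Proposition 4 are stiff. The margin for a fixed physical gravity model remains open.

## Appendix A. Proof details

### A.1 Proof of Claim 1

Near the origin, Young's inequality and $a<b<1$ show that $V$ is comparable to $|e|^{1+a}+|v|^2+|\tilde\theta|^2$. They also bound the indefinite terms of (8) by a small multiple of $|v|^{1+b}$ plus $c'(|v|^2+|e|^{1+b})$. Hence, in a small neighborhood,

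$$\dot V\le-c\big(|e|^{1+a}+|v|^{1+b}+\zeta|\tilde\theta|^{1+b}\big),$$

and so

$$\frac d{dt}V^{3/2}\le-c\big(|e|^{1+a}|\tilde\theta|+|v|^{2+b}+\zeta|\tilde\theta|^{2+b}\big).$$

The function $H:=|e|^ae^\top Mv$ is $C^1$, and $|H|\le c'V^{3/2}$. By (2) and (5),

$$\dot H\le-c|e|^{1+2a}+c'\big(|e|^a|v|^2+|e|^{1+a}|v|^b+|e|^{1+a}|\tilde\theta|\big).$$

Since $2+b=2(1+2a)/(1+a)$, Young's inequality gives

$$\dot H\le-c|e|^{1+2a}+c'\big(|v|^{2+b}+|e|^{1+a}|\tilde\theta|\big).$$

For small $k>0$, the function $W:=V^{3/2}+kH$ is therefore comparable to $V^{3/2}$. As $\zeta\le1$, it satisfies

$$\dot W\le-c\big(|e|^{1+2a}+|v|^{2+b}+\zeta|\tilde\theta|^{2+b}\big)\le-c\,\zeta\,W^{(2+b)/3}.\qquad∎$$

### A.2 Proof of Claim 2

Since $P\notin\mathcal P$, some loop has negative action. The action is continuous under approximations in which positions converge uniformly and velocities converge boundedly almost everywhere. The first three steps below therefore keep it negative.

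*Making the loop simple.* Approximate the loop by a polygon in general position, with constant nonzero velocity on each edge. For $n\ge3$, this polygon is simple. For $n=2$, it has finitely many transversal double points. Cutting at one of them produces two loops with fewer double points, and their actions add up to the original action. By induction, some simple polygon has negative action.

*Smoothing.* Convolve in time with a narrow nonnegative mollifier. Near each vertex, some linear functional increases strictly along the path, so the result is a smooth embedding with $v\ne0$. Add to each coordinate a small generic trigonometric polynomial of degree one. At each time, $(e,v)$ depends submersively on the coefficients. By the parametric transversality theorem, the zeros of the $2n$ functions $e_i,v_i$ are then simple and occur at distinct times.

*Flattening the zeros.* Let $\chi$ be smooth and odd, with $\chi'>0$ off the origin, $\chi(t)=t$ for $|t|\ge1$, and $\chi(t)=\operatorname{sign}(t)\exp(-1/|t|)$ near $0$. Near each zero $t_0$ of $e_i$ or $v_i$, replace $e_i(t)$ by

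$$e_i\big(t_0+k\chi((t-t_0)/k)\big),$$

with $k>0$ small. Since $n\ge2$, another coordinate has nonzero velocity near $t_0$ and is left unchanged. So the loop remains embedded and regular.

Near $t_0$, the new $e_i$ and $v_i$ are nonvanishing smooth multiples of $1$, $\chi$, $\chi'$ or $\chi\chi'$, evaluated at $(t-t_0)/k$. All positive signed powers of these functions are smooth.

*Adjusting the action.* Traverse the loop $T$ times more slowly. Its action divided by $T$ equals $\oint\sigma_P(q,v/T)\,dt$. This is negative at $T=1$, and it tends to $\varepsilon\oint X^\top P\lceil e\rfloor^a dt>0$ as $T\to\infty$. Hence it vanishes for some $T$. ∎

### A.3 Proof of Claim 3

We choose $\delta$, $r$, $\eta$ and $\lambda$ in this order, with $2r$ less than the half-width of $B$.

**Equations on $\mathcal B$.** By (21) and (22),

$$\tfrac12\le\rho\le\tfrac32,\quad|s|\le2r,\quad\dot s=O(\lambda),\quad\dot w=O(1),\quad\omega\ge\lambda^{2+\nu},\quad|w|\le2/\omega .$$

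In particular, $\lambda^2|w|=o(1)$. By (20), the generalized force due to the parameter errors is

$$J^\top\Psi\tilde\theta=-\big(\lambda^2\xi(1+F'^\top w),\ \ \omega^2w+\lambda^2\xi F\big).$$

The total force is $O(\omega)$. By Lemma 1, replacing the metric by the identity changes the acceleration by $O(\omega|w|^2)=o(1)$. The Christoffel terms are $O(\lambda^2|w|)=o(1)$. Hence

$$\ddot s=-\lambda^2\xi-\beta(s)\dot s+O(\lambda^b),\tag{23}$$

$$\ddot w=-\omega^2w-\lambda^2\xi F-J_w^\top\big(P\lceil e\rfloor^a+D\lceil v\rfloor^b+D_Lv\big)+o(1).\tag{24}$$

The update law and (19) give

$$\begin{aligned}\dot\xi&=(1+F'^\top w)(\dot s+\varepsilon X_s)+F^\top(\dot w+\varepsilon X_w)+O(\lambda^{b-1})\\&=\dot s+r\varphi(s/r)+F^\top\dot w+o(1).\end{aligned}\tag{25}$$

They also give $\dot\vartheta=Nw^\top(\dot w+\varepsilon X_w)+O(\vartheta^b)$. Since $N/(\omega\vartheta)=N^{1/2}\vartheta^{-3/2}\le\lambda^{-\nu}$, it follows that

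$$\dot\omega/\omega=\dot\vartheta/(2\vartheta)=o(1).\tag{26}$$

**(a) Motion along the geodesic.** We use first-order averaging [15]. Equations (21), (23) and (25) give

$$\dot\psi=\lambda+O(1),\qquad\dot\alpha=A(\alpha,\psi)+\mathcal R,$$

where

$$A:=\big(\varphi(\bar s+\rho\cos\psi)\cos\psi-\beta_0\rho\sin^2\psi,\ \ -\varphi(\bar s+\rho\cos\psi)\big),$$

$$|\mathcal R|\le2\max_{|s|\le2r}|\beta(s)-\beta_0|+\frac{4\eta}r\max_{|s|\le2r}|F(s)|+o(1).\tag{27}$$

The mean of $A$ over $\psi$ is

$$\bar A(\alpha)=\beta_0\Big(\tfrac14\rho\,(1-\rho^2-4\bar s^2),\ \ -\bar s\big(\tfrac32-\rho^2-\tfrac23\bar s^2\big)\Big)=-\tfrac12\beta_0\alpha+O(|\alpha|^2).$$

Choose $\delta$ so that $\alpha^\top\bar A\le-\beta_0|\alpha|^2/4$ for $|\alpha|\le2\delta$. Then choose $r$, and next $\eta$, so that each of the first two terms in (27) is at most $\beta_0\delta/16$.

Define

$$\tilde\alpha:=\alpha-\frac1\lambda\int_0^\psi\big[A(\alpha,p)-\bar A(\alpha)\big]dp.$$

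The integral is periodic in $\psi$. So $\tilde\alpha=\alpha+o(1)$ and $\dot{\tilde\alpha}=\bar A(\alpha)+\mathcal R+o(1)$. Where $|\tilde\alpha|=\delta$, we obtain

$$\tilde\alpha^\top\dot{\tilde\alpha}\le-\tfrac14\beta_0\delta^2+\tfrac18\beta_0\delta^2+o(1)<0.$$

**(b) Motion across the geodesic.** We first regularize the fractional damping. The function $\varrho_k(p):=p\,(p^2+k^2)^{(b-1)/2}$ is smooth, increasing and globally Lipschitz. By scaling, it differs from $\lceil p\rfloor^b$ by at most $c'k^b$ on all of $\mathbb R$. Fix $k>0$, independently of $\lambda$, so that replacing $\lceil v\rfloor^b$ by $\varrho_k(v)$ changes the right side of (24) by at most $m_0\eta/4$.

For $p\in\mathbb R^{n-1}$, put

$$Q(p):=J_w^\top\big[P\lceil e\rfloor^a+D\varrho_k(J_s\dot s+J_wp)+D_L(J_s\dot s+J_wp)\big].$$

This map is Lipschitz in $p$, uniformly on $\mathcal B$ and in $\lambda$. By (18) and the monotonicity of $\varrho_k$,

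$$p^\top[Q(p)-Q(0)]\ge m_0|p|^2.\tag{28}$$

With $f:=-\lambda^2\xi F-Q(0)$, equation (24) becomes

$$\ddot w=-\omega^2w+f-[Q(\dot w)-Q(0)]+\mathcal R_1,\qquad|\mathcal R_1|\le m_0\eta/4+o(1).$$

The function $Q(0)$ is smooth in $(s,w,\dot s)$, because no $e_i$ vanishes on $B$. Its derivatives are $O(\lambda)$ in $(s,w)$ and $O(1)$ in $\dot s$. Since $\ddot s=O(\lambda^2)$, its time derivative is $O(\lambda^2)$. Setting $g:=-\lambda^2\dot s\,(F+\xi F')$ and using (25), we get

$$f=O(\lambda^2),\qquad\dot f=g+O(\lambda^2),\qquad g=O(\lambda^3),\qquad\dot g=O(\lambda^4).$$

Subtract the forced response by defining

$$Y:=\omega w-f/\omega,\qquad Z:=\dot w-g/\omega^2.$$

As $\omega\ge\lambda^{2+\nu}$, we have $Y=\omega w+o(1)$ and $Z=\dot w+o(1)$. The bounds above and (26) give

$$\dot Y=\omega Z+o(1),\qquad\dot Z=-\omega Y-[Q(Z)-Q(0)]+\mathcal R_1+o(1).$$

Let $E:=|Y|^2+|Z|^2+m_0Y^\top Z/\omega$. By (28),

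$$\dot E\le-m_0\big(|Y|^2+|Z|^2\big)+\tfrac12m_0\eta|Z|+o(1).$$

Where $E=\eta^2$, the right side is at most $-m_0\eta^2/2+o(1)<0$.

**(c) Energy balance.** Since $v=J_s\dot s+O(1)$, equations (8) and (18) give

$$-\sigma_P\ge k_0\dot s^2-O(\lambda^{1+b}).$$

Also, $\tilde\theta_2=O(\lambda)$. Thus (11) and (21) yield

$$k_0r^2\lambda^2\rho^2\sin^2\psi-O(\lambda^{1+b})-O(\zeta\vartheta^{1+b})\le\dot V\le O(\lambda^2).$$

Define $\tilde V:=V+\frac14k_0r^2\lambda\rho^2\sin2\psi$. The added term has derivative $\frac12k_0r^2\lambda^2\rho^2\cos2\psi+O(\lambda)$. Therefore

$$\tfrac12k_0r^2\lambda^2\rho^2-o(\lambda^2)-O(\zeta\vartheta^{1+b})\le\dot{\tilde V}\le O(\lambda^2).$$

Since $\rho\ge\frac12$, this gives the bounds in (c). Finally, every term of $\tilde V$ other than $\frac12\vartheta^2$ is $O(\lambda^2)$ on $\mathcal B$. ∎

## Appendix B. Technical lemmata

**Lemma 1 (Fermi coordinates along a geodesic; see, e.g., [16]).** *Let $M$ be a smooth Riemannian metric near $q_0$, and let $u^\top M(q_0)u=1$. There are smooth coordinates $(s,w)\in\mathbb R\times\mathbb R^{n-1}$, centered at $q_0$ and with $\partial q/\partial s(0,0)=u$, in which the metric tensor equals $I$ on $w=0$ and all its first derivatives vanish there. On a compact coordinate box, the metric tensor is therefore $I+O(|w|^2)$ and the Christoffel symbols are $O(|w|)$.*

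**Lemma 2.** *Let $\gamma$ be a smooth embedded loop in $\mathbb R^n$ with $\dot\gamma\ne0$. Let $p(t)\in\mathbb R^n$ be smooth and of the same period, with $\oint p^\top\dot\gamma\,dt=0$. Then some smooth compactly supported function $\mathcal U$ satisfies $\nabla\mathcal U(\gamma(t))=p(t)$ for all $t$.*

*Proof.* On a tubular neighborhood of the loop, let $\gamma(t)$, with $t=t(q)$, be the point nearest to $q$. Set

$$\mathcal U(q):=\int_0^tp^\top\dot\gamma+p(t)^\top\big(q-\gamma(t)\big).$$

This function is single-valued because the circulation vanishes. On the loop, its differential is $p^\top\dot\gamma\,dt+p^\top(dq-\dot\gamma\,dt)=p^\top dq$. Multiply it by a cutoff function equal to one near the loop. ∎
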